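\documentclass[11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[colorlinks,linkcolor=black,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\BMM}{\hat{\theta}_{\textnormal{BMM}}}
\newcommand{\aBMM}{\hat{\theta}_{\textnormal{aBMM}}}
\newcommand{\SM}{\overline{\theta}}
\newcommand{\data}{\hat{\bm{\theta}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\med}{median}
\DeclareMathOperator{\Dir}{Dir}

\begin{document}

\title{Second-Order Risk of the Bayesian Median of Means under Finite Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
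\noindent\textbf{\textsf{Abstract:}} The Bayesian median of means estimates a mean by the median of Dirichlet-weighted averages of the sample. Its existing analysis gives the orders of its bias and variance under a third moment assumption. This paper finds the leading term of the bias and the second-order term of the mean squared error for every distribution with finite variance. Whenever the fourth moment is infinite, the estimator has smaller mean squared error than the sample mean for all large sample sizes. Otherwise, an explicit threshold in skewness and kurtosis decides the comparison. The same is shown for the estimator's deterministic approximation. The analysis includes finite-sample bounds valid for arbitrary data: a mean--median inequality with the optimal constant $1/3$, and an error bound for the deterministic approximation. Under finite variance, that approximation is almost surely accurate to $o(1/n)$ if and only if a moment of order $5/2$ exists.
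\end{abstract}

\section{Introduction}

Suppose $\hat\theta_1,\ldots,\hat\theta_n$ are independent and identically distributed unbiased estimates of a real parameter $\theta$, with variance $\sigma^2$. Their average $\SM$ has mean squared error $\sigma^2/n$. When the tails are heavy, much of this error comes from rare large observations, and one may hope to lower it by accepting a little bias.

To this end, \cite{O19} proposed the \emph{Bayesian median of means}. For a concentration parameter $\alpha>0$ and a number of draws $J$, it is
\[
\BMM=\widehat{\med}(Y_1,\ldots,Y_J),\qquad Y_j=\sum_{i=1}^n p^{(j)}_i\hat\theta_i,
\]
where the vectors $\mathbf p^{(j)}\sim\Dir_n(\alpha,\ldots,\alpha)$ are independent of each other and of the data. For even $J$, the two middle values are averaged. The default choices are $\alpha=1$ and $J=n$. As $J\to\infty$, the estimator tends to $m=\med(Y\mid\data)$, the median of one weighted average given $\data=(\hat\theta_1,\ldots,\hat\theta_n)$. Its deterministic approximation is
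\[
\aBMM=\SM-\frac{R}{3(n\alpha+2)},\qquad R=\frac1V\sum_{i=1}^n z_i^3,\qquad V=\sum_{i=1}^nz_i^2,\qquad z_i=\hat\theta_i-\SM,
\]
with $R=0$ if $V=0$.

The main result of \cite[Section 4.2.3]{O19} assumes $\E|\hat\theta_1|^3<\infty$. It states that
\begin{equation}\label{eq:old}
m=\aBMM+o(1/n)\quad\text{almost surely},
\end{equation}
and, as a corollary, that the bias and the variance of the default $\BMM$ are $O(1/n)$. These orders do not tell whether $\BMM$ improves on $\SM$. Indeed, the two mean squared errors turn out to agree to first order, so the answer lies in the next term.

This paper computes that term, assuming only $0<\sigma^2<\infty$. Let $\gamma$ and $\kappa$ be the standardized third and fourth moments of $\hat\theta_1$. For the default choices, Theorem \ref{thm:main} gives
\[
\frac{n^2}{\sigma^2}\Big(\MSE(\SM)-\MSE(\BMM)\Big)\longrightarrow
\begin{cases}
\dfrac23\Big(\kappa-3-\dfrac76\gamma^2\Big)-\dfrac\pi2 & \text{if }\kappa<\infty,\\[2mm]
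+\infty & \text{if }\kappa=\infty,
\end{cases}
\]
together with an exact asymptotic equivalent in the second case. Thus $\BMM$ eventually beats the sample mean for \emph{every} distribution with finite variance and infinite fourth moment. No symmetry, density or regularity of the tails is required. The theorem also gives the leading term of the bias, and it covers every fixed $\alpha$, every $J\to\infty$, and the estimators $m$ and $\aBMM$.

The expansion \eqref{eq:old} is sharpened as well. Proposition \ref{prop:finite} replaces it by an inequality valid for every sample, every $n$ and every $\alpha$. Its remainder has order $(n\alpha)^{-2}$, the order obtained formally in \cite{O19}. Proposition \ref{prop:52} shows that, under finite variance, \eqref{eq:old} holds exactly when $\E|\hat\theta_1|^{5/2}<\infty$.

\begin{example}[Importance sampling]
The opening simulation of \cite{O19} uses $\hat\theta_i=\lambda E_ie^{(1-\lambda)E_i}$, with $E_i$ standard Exponential, to estimate $1/\lambda$. The $k$th moment is finite exactly when $k(1-\lambda)<1$. For $4/3\le1/\lambda<2$ the variance is therefore finite and the fourth moment is not. Throughout this range, Corollary \ref{cor:compare} proves for large $n$ what the simulation suggested: both $\BMM$ and $\aBMM$ have smaller mean squared error than the usual importance sampling estimator.
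\end{example}

\textbf{Paper structure.} Section \ref{sec:related} discusses earlier work. Section \ref{sec:gamma} proves two results on medians of Gamma sums. Section \ref{sec:bmm} applies them, first for a fixed sample and then to the bias and risk, and draws consequences for the choice of $\alpha$ and $J$. Section \ref{sec:examples} evaluates the formulas for particular distributions, and Section \ref{sec:conclusion} lists what remains open.

\section{Related Work}\label{sec:related}

The Dirichlet weights come from the Bayesian bootstrap of \cite{R81}. In \cite{O19}, \eqref{eq:old} is derived from the Edgeworth expansion of \cite{W89}. An almost sure remainder cannot be integrated without further control, which is why a finite-sample version is developed here. Approximating a median by a third-cumulant correction to the mean is a classical idea; see \cite{Ha42} and \cite{H80}. Finite-sample bounds for the tails of Dirichlet averages are given in \cite{B23}.

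Most recent work on heavy-tailed mean estimation concerns deviation probabilities. The optimal sub-Gaussian constant is attained under finite variance by \cite{LV22}, and under slightly stronger assumptions by the medians of overlapping means of \cite{M23a} and \cite{M23b}. Trimmed and shrinkage estimators are analyzed in \cite{OOR25} and \cite{CRO25}. Deviation bounds of this kind do not determine the sign of the difference in mean squared error from the sample mean. That sign has been studied for Winsorized means: \cite{F91} proves an improvement for a range of Weibull populations, and \cite{Ri94} treats further skewed families. A different estimator is considered in \cite{KK24}, under a finite fourth moment. For the Bayesian median of means, the comparison appears to have rested on simulations so far.

For a single $G\sim\text{Gamma}(b,1)$, \cite{CR86} prove
\begin{equation}\label{eq:CR}
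b-\tfrac13<\med(G)<b\qquad(b>0).
\end{equation}
Sharp median bounds for weighted sums and differences of two Gamma variables of equal shape are obtained in \cite{GO26}, and \cite{L26} bounds the Beta median, which corresponds to two-valued data. Proposition \ref{prop:third} extends the first inequality in \eqref{eq:CR} to any number of terms, with arbitrary shapes and signs. Combining first-order optimality conditions with unimodality is an idea from \cite{BDHP87} and \cite{SB03}, where the coefficients are varied; below, the shapes are varied instead. Proposition \ref{prop:52} uses truncated means in the manner of \cite{E73}. Measuring remainders by truncated moments, as in Theorem \ref{thm:main}, follows the leading-term approach of \cite{H82}.

\section{Median of Weighted Gamma Sums}\label{sec:gamma}

Let $G_i\sim\text{Gamma}(\beta_i,1)$ be finitely many independent variables, and let $\lambda_i$ be real numbers, not all zero. The sum $S=\sum_i\lambda_iG_i$ has a continuous law whose support is an interval, so its median is unique. Put
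\[
D=\E[S]-\med(S).
\]
The usual mean--median inequality gives $|D|\le\sqrt{\V[S]}$. Throughout, $Z$ is an independent standard Normal variable. In this section and in Proposition \ref{prop:finite}, $C$ and the constants in $O(\cdot)$ are absolute.

To see the connection with $m$, take a non-constant sample and write $p_i=G_i/\sum_jG_j$ with all $\beta_i=\alpha$. Then $Y\le m$ exactly when $\sum_i(\hat\theta_i-m)G_i\le0$. This sum has median zero, so
\begin{equation}\label{eq:link}
n\alpha(\SM-m)=D\qquad\text{for }\lambda_i=\hat\theta_i-m,\quad\beta_i=\alpha.
\end{equation}

The first result bounds $D$ independently of the shapes and of the number of terms.

\begin{proposition}\label{prop:third}
If $L>0$ and $\lambda_i\le L$ for all $i$, then $D\le L/3$.
\end{proposition}

\begin{proof}
Scale so that $L=1$. After merging equal coefficients and allowing zero shapes, assume $\lambda_0=1$ and $\lambda_1,\ldots,\lambda_k\in(-\infty,1)\setminus\{0\}$. Put $t=-1/3$ and
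\[
H_\eta(\beta)=P\Big[\sum_i\lambda_i(G_i-\beta_i)+\eta Z\le t\Big],\qquad \beta\in[0,\infty)^{k+1}.
\]
It suffices to prove $H_0\le1/2$.

Fix $\eta>0$. The function $H_\eta$ is continuous, and tends to $1/2$ as $|\beta|\to\infty$ by the Central Limit Theorem. Suppose its supremum exceeds $1/2$, so that it is attained at some $\beta$. Let $F$ and $f$ be the distribution function and density of the variable in brackets at this $\beta$. Its law is self-decomposable, and every self-decomposable law is unimodal \cite{Y78}. Since $f$ is also positive and real-analytic, it is strictly monotone on each side of its mode.

Increasing $\beta_i$ adds an increment of a compensated Gamma process, whose L\'evy density is $e^{-u}/u$. As $F$ is smooth with bounded derivatives, $\partial H_\eta/\partial\beta_i=g(\lambda_i)$, where
\[
g(\lambda)=\int_0^\infty h(\lambda u)\frac{e^{-u}}u\,du,\qquad h(y)=F(t-y)-F(t)+yf(t).
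\]
By maximality, $g(\lambda_i)\le0$ for every $i$, with equality if $\beta_i>0$.

Note that $h(0)=0$ and $h'(y)=f(t)-f(t-y)$. If $t$ were at or below the mode, then $h>0$ on $(0,\infty)$, contradicting $g(1)\le0$. So $t$ is above the mode. Then $h<0$ on $(-\infty,0)$, which gives $g(\lambda)<0$ for $\lambda<0$. On $(0,\infty)$, $h'$ is first negative and then positive, with limit $f(t)>0$. Hence $h$ changes sign there exactly once, from negative to positive, at some $y_0$. For $0<\lambda<1$, it follows that
\[
g(\lambda)=\int_0^\infty h(y)\,e^{-y(1/\lambda-1)}\frac{e^{-y}}y\,dy<e^{-y_0(1/\lambda-1)}g(1)\le0 .
\]
Thus $\beta_1=\cdots=\beta_k=0$. Writing $G^{(b)}$ for a Gamma variable of shape $b$, this proves
\[
\sup_\beta H_\eta(\beta)\le\max\Big\{\frac12,\ \sup_{b\ge0}P[G^{(b)}-b+\eta Z\le-1/3]\Big\}.
\]
Along any sequence with $\eta\to0$ and $b\to b_*\in[0,\infty]$, the last probability has a limit at most $1/2$. The limit is $0$ if $b_*=0$, it is $1/2$ if $b_*=\infty$, and otherwise \eqref{eq:CR} applies. Since $H_\eta\to H_0$ pointwise, the result follows.
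\end{proof}

The second result is a Cornish--Fisher expansion whose remainder is uniform over all Gamma sums. Write $P_k=\sum_i\beta_i\lambda_i^k$ and $L_k=\sum_i\beta_i|\lambda_i|^k$. The inversion formula, in the form used by \cite{I61}, reads
\begin{equation}\label{eq:imhof}
P[S-\E S\le t]=\frac12+\frac1\pi\int_0^\infty\rho(u)\sin\big(ut+\vartheta(u)\big)\frac{du}u,
\end{equation}
where $\rho e^{-\mathrm i\vartheta}$ is the characteristic function of $S-\E S$:
\[
\rho(u)=\prod_i(1+\lambda_i^2u^2)^{-\beta_i/2},\qquad\vartheta(u)=\sum_i\beta_i\big(\lambda_iu-\arctan(\lambda_iu)\big).
\]
By concavity, $\log(1+\lambda^2u^2)\ge100\lambda^2\log(1+u^2/100)$ for $|\lambda|\le1/10$. Therefore
\begin{equation}\label{eq:decay}
\sum_{i:\,|\lambda_i|\le1/10}\beta_i\lambda_i^2\ge\frac12\quad\Longrightarrow\quad\rho(u)\le(1+u^2/100)^{-25}.
\end{equation}

\begin{proposition}\label{prop:CF}
For all shapes and coefficients,
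\[
|D|\le C\frac{L_3}{L_2},\qquad
\Big|D-\frac{P_3}{3L_2}\Big|\le C\frac{L_5}{L_2^2},\qquad
\Big|D-\frac{P_3}{3L_2}+\frac{3P_5}{5L_2^2}\Big|\le C\frac{L_3L_4+L_7}{L_2^3}.
\]
\end{proposition}

\begin{proof}
Scale so that $L_2=1$. Then $L_{k+2}$ is the $k$th absolute moment of the probability measure with mass $\beta_i\lambda_i^2$ at $\lambda_i$. Hence
\begin{equation}\label{eq:lyap}
L_3^2\le L_4,\qquad L_3L_4\le L_5,\qquad L_4L_5\le L_7.
\end{equation}
Let $c_0\le1/20$ be a small absolute constant. If $L_3\ge c_0$, all three bounds follow from $|D|\le1$ and \eqref{eq:lyap}.

Suppose $L_3<c_0$. By Markov's inequality \eqref{eq:decay} applies, so the integrals $I_k=\int_0^\infty u^k\rho(u)\,du$ are bounded for $0\le k\le8$. From $x-x^2/2\le\log(1+x)\le x$ for $x\ge0$,
\[
0\le\rho(u)-e^{-u^2/2}\le\rho(u)L_4u^4/4.
\]
Thus $I_0\ge1$, $I_2/I_0=1+O(L_4)$ and $I_4/I_0=3+O(L_4)$. The Taylor bounds for the arctangent, which hold on the whole line, give
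\begin{equation}\label{eq:theta}
|\vartheta(u)|\le\frac{L_3u^3}3,\quad
\Big|\vartheta(u)-\frac{P_3u^3}3\Big|\le\frac{L_5u^5}5,\quad
\Big|\vartheta(u)-\frac{P_3u^3}3+\frac{P_5u^5}5\Big|\le\frac{L_7u^7}7 .
\end{equation}
Using $|\sin y-y|\le|y|^3/6$ in \eqref{eq:imhof},
\[
\pi\Big(P[S-\E S\le t]-\frac12\Big)=tI_0+\int_0^\infty\rho(u)\vartheta(u)\frac{du}u+O(|t|^3+L_3^3).
\]
The integral is at most $C_1L_3$ in absolute value, for an absolute constant $C_1$. If $c_0$ is small enough, the right-hand side has the sign of $t$ at $t=\pm(C_1+1)L_3$. This proves the first bound. Taking $t=-D$ now gives
\[
D=\frac1{I_0}\int_0^\infty\rho(u)\vartheta(u)\frac{du}u+O(L_3^3).
\]
The other two bounds follow on inserting the second and third estimates of \eqref{eq:theta} and using \eqref{eq:lyap}.
\end{proof}

\section{Bayesian Median of Means}\label{sec:bmm}

Write $a=n\alpha$ and $s^2=V/n$. Given the data, $Y$ has mean $\SM$ and variance $\tau^2=s^2/(a+1)$, so $|m-\SM|\le\tau$.

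\subsection{Conditional Median of $Y$}

For a non-constant sample, let $\hat\mu_k=\frac1n\sum_i(z_i/s)^k$ and $b_k=\frac1n\sum_i|z_i/s|^k$, so that $1\le b_3\le b_4\le\cdots$. The next proposition is deterministic, so it also applies to dependent estimates such as those from cross-validation.

\begin{proposition}\label{prop:finite}
For every non-constant sample and every $\alpha>0$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item If $n\alpha>1/3$, then
\[
-\frac{\max_i\hat\theta_i-\SM}{3n\alpha-1}\le m-\SM\le\frac{\SM-\min_i\hat\theta_i}{3n\alpha-1}.
\]
For no $\alpha$ can the constant $3$ be increased.
\item $|m-\aBMM|\le C\,s\,b_5/(n\alpha)^2$.
\item If $n\alpha\ge1$, then
\[
\Big|m-\aBMM-\frac{3s\hat\mu_5}{5(n\alpha)^2}\Big|\le Cs\Big(\frac{b_3b_4}{(n\alpha)^2}+\frac{b_7}{(n\alpha)^3}\Big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Put $d=\SM-m$. By \eqref{eq:link} and Proposition \ref{prop:third}, $3ad\le\max_i\hat\theta_i-\SM+d$. This is the first inequality in (i), and the second follows by changing signs. For a sample of $k$ ones and $n-k$ zeros, $ad\to k\alpha-\med(G^{(k\alpha)})$ as $n\to\infty$. By Proposition \ref{prop:CF} this tends to $1/3$ as $k\to\infty$, which proves sharpness.

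For the rest, scale so that $s=1$, whence $d^2\le\min(1,1/a)$. If $a<1$, (ii) follows from $|m-\aBMM|\le1+b_3$. Let $a\ge1$. With $\lambda_i=z_i+d$,
\[
L_2=a(1+d^2),\qquad P_3=a(\hat\mu_3+3d+d^3),\qquad P_5=a(\hat\mu_5+O(b_4)),
\]
and $L_k\le Cab_k$ for $3\le k\le7$. The first bound of Proposition \ref{prop:CF} gives $|d|\le Cb_3/a$. Consequently,
\[
\frac{P_3}{L_2}=\hat\mu_3+O\Big(\frac{b_3}a\Big),\qquad\frac{P_5}{L_2^2}=\frac{\hat\mu_5}a+O\Big(\frac{b_4}a+\frac{b_5}{a^2}\Big).
\]
Also $a(m-\aBMM)=\hat\mu_3/3-D+O(b_3/a)$ by \eqref{eq:link}. The remaining bounds of Proposition \ref{prop:CF} now give (ii) and (iii).
\end{proof}

For iid data, part (i) shows that $m$ is strongly consistent as soon as the mean exists, because then $\max_i|z_i|/n\to0$ almost surely. Since $\max_iz_i^2\le(n-1)V/n$, it also gives
\[
\sqrt{\MSE(m)}\le\Big(1+\frac{n-1}{3n\alpha-1}\Big)\frac\sigma{\sqrt n}\qquad(n\alpha>1/3).
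\]
For $\alpha=1$ the factor is below $4/3$, for every $n$ and every distribution. Parts (ii) and (iii) identify the exact moment condition for \eqref{eq:old}.

\begin{proposition}\label{prop:52}
Let $\hat\theta_1,\hat\theta_2,\ldots$ be iid with $0<\sigma^2<\infty$, and fix $\alpha>0$. If $\E|\hat\theta_1|^{5/2}<\infty$, then $n(m-\aBMM)\to0$ almost surely. Otherwise, $\limsup_nn|m-\aBMM|=\infty$ almost surely.
\end{proposition}

\begin{proof}
Assume $\theta=0$ and $\sigma=1$, and put $\zeta_i=|\hat\theta_i|^5$. Almost surely, $\SM\to0$, $s\to1$ and $\max_iz_i^2/n\to0$. If $\E\sqrt{\zeta_1}<\infty$, the Marcinkiewicz--Zygmund strong law gives $\sum_{i\le n}\zeta_i=o(n^2)$. Then $b_5=o(n)$, and Proposition \ref{prop:finite}(ii) proves the first claim.

Suppose $\E\sqrt{\zeta_1}=\infty$. The plan is to find infinitely many $n$ at which one observation dominates $b_5$. Let $\ell(x)=\E\min(\zeta_1,x)$ and $\omega(x)=x^{-1/2}+\ell(x)/x$. The function $\omega$ decreases continuously from $\infty$ to $0$, while $x\omega(x)$ increases.

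First, $\E[1/\omega(\zeta_1)]=\infty$. Indeed, if this expectation were finite, then $P[\zeta_1>x]=o(\omega(x))$, so $\ell'(x)\le\omega(x)/4$ for almost all large $x$. This says $(x^{-1/4}\ell(x))'\le x^{-3/4}/4$, so $\ell(x)=O(\sqrt x)$ and $\omega(x)=O(x^{-1/2})$. Then $\E\sqrt{\zeta_1}$ would be finite too.

Define $x_n$ by $\omega(x_n)=1/(2n)$. Then $x_n\ge n^2$, and
\[
P\Big[\sum_{i<n}\zeta_i\ge x_n\Big]\le\frac{n\ell(x_n)}{x_n}\le\frac12 .
\]
For every $t\ge1$, the bound $\omega(x/t)\le t\omega(x)$ gives $\E[1/\omega(\zeta_1/t)]=\infty$, that is, $\sum_nP[\zeta_1>tx_n]=\infty$. So there are $t_n\to\infty$ with $\sum_nP[\zeta_1>t_nx_n]=\infty$. The events
\[
E_n=\Big\{\zeta_n>t_nx_n,\ \sum_{i<n}\zeta_i<x_n\Big\}
\]
have $P[E_n]\ge\frac12P[\zeta_1>t_nx_n]$. Hence $\sum_nP[E_n]=\infty$, and $P[E_k\cap E_n]\le4P[E_k]P[E_n]$ for $k\ne n$. By the lemma of \cite{KS64}, these two properties imply that infinitely many $E_n$ occur with probability at least $1/4$.

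Along the indices at which $E_n$ occurs, $|z_n|^5\sim\zeta_n$ and $\sum_{i<n}|z_i|^5=o(\zeta_n)$. Therefore $|\hat\mu_5|\sim b_5$ and $b_5/n\to\infty$. Also $b_7/n\le b_5\max_iz_i^2/V=o(b_5)$. By H\"older's inequality, $b_4\le b_5^{2/3}$ and, for every $t>0$,
\[
b_3\le t+b_5^{1/3}\Big(\frac1V\sum_{i:\,|z_i|>ts}z_i^2\Big)^{2/3}.
\]
By the strong law, the upper limit of the last bracket tends to $0$ as $t\to\infty$, almost surely. Hence $b_3b_4=o(b_5)$. Proposition \ref{prop:finite}(iii) now gives $n|m-\aBMM|\sim3b_5/(5\alpha^2n)\to\infty$ along these indices. The Hewitt--Savage zero--one law raises the probability that the upper limit is infinite from $1/4$ to one.
\end{proof}

\subsection{Theoretical Guarantees}

From here on $\alpha>0$ is fixed, $c=1/(3\alpha)$, and constants may depend on $\alpha$. Two effects must be quantified before the risk can be computed: the Monte Carlo error, and the response to an observation of order $\sqrt n$ or larger.

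\subsubsection{Approximating $\BMM$ with $m$}

\begin{lemma}\label{lem:MC}
\begin{enumerate}[label=(\roman*)]
\item For $J\ge5$ and every sample, $\E[(\BMM-\SM)^4\mid\data]\le C\tau^4$.
\item Along any sequence of non-constant samples with $\max_i|z_i|/\sqrt V\to0$, and any $J\to\infty$,
\[
\E[\BMM-m\mid\data]=o\Big(\frac\tau J\Big),\qquad\E[(\BMM-m)^2\mid\data]=\Big(\frac\pi2+o(1)\Big)\frac{\tau^2}J .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
If a middle order statistic is farther than $t\tau$ from $\SM$, then so are at least $J/2$ of the $Y_j$. For $t\ge2$, Chebyshev's inequality and a union bound show that this has probability at most $(2/t)^J\le(2/t)^5$. This proves (i), and the same bound for each middle order statistic.

In (ii) necessarily $n\to\infty$, so assume $a\ge1$. The conditional distribution function of $(Y-\SM)/\tau$ is
\[
F_n(t)=P\Big[\sum_i\lambda_i(t)G_i\le0\Big],\qquad\lambda_i(t)=\frac{z_i}{\sqrt{\alpha V}}-\frac t{\sqrt{a(a+1)}},
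\]
where all shapes equal $\alpha$. The sum has mean $-t\sqrt{a/(a+1)}$ and variance $1+t^2/(a+1)$, and its coefficients tend to zero uniformly for $|t|\le1$. So $F_n\to\Phi$ on $[-1,1]$ by Lindeberg's theorem, and \eqref{eq:decay} eventually applies to the modulus of the characteristic function $\chi_t(u)=\prod_j(1-\mathrm iu\lambda_j(t))^{-\alpha}$.

For $u>0$ and $k\ge1$, $|\partial_t^k\log\chi_t(u)|\le(k-1)!\,a(u/a)^k$, so $|\partial_t^k\chi_t(u)|\le k!\,u^k|\chi_t(u)|$. Differentiating $F_n(t)=\frac12-\frac1\pi\int_0^\infty\operatorname{Im}\chi_t(u)\,du/u$ shows that the first three derivatives of $F_n$ are uniformly bounded on $[-1,1]$. By the Arzel\`a--Ascoli theorem, $F_n\to\Phi$ in $C^2[-1,1]$. The quantile function $Q_n=F_n^{-1}$ therefore satisfies $Q_n'(\frac12)\to\sqrt{2\pi}$ and $Q_n''(\frac12)\to0$, and $Q_n'''$ is uniformly bounded on $[\frac14,\frac34]$.

Represent $Y_j=\SM+\tau Q_n(U_j)$ with independent Uniform variables $U_j$. Let $\frac12+y_-$ and $\frac12+y_+$ be their middle order statistics, equal if $J$ is odd, and put $\bar y=(y_-+y_+)/2$. The Beta law of order statistics gives $\E\bar y=0$, $\E\bar y^2\sim1/(4J)$ and $\E|y_\pm|^k=O(J^{-k/2})$. Write
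\[
(\BMM-m)/\tau=Q_n'(\tfrac12)\,\bar y+\delta .
\]
Where both $|y_\pm|\le\frac14$, Taylor's theorem bounds $|\delta|$ by $\sum_\pm(|Q_n''(\frac12)|y_\pm^2+C|y_\pm|^3)$. The complementary event has probability exponentially small in $J$, and $\E\delta^4$ is bounded by (i). So $(\E\delta^2)^{1/2}=o(1/J)$, and (ii) follows.
\end{proof}

\subsubsection{Effect of one large observation}

Suppose $\theta=0$, $\sigma=1$ and one observation equals $u\sqrt n$. It moves the sample mean by $u/\sqrt n$. It will be shown to move the other estimators by about $\psi(u)/\sqrt n$, where, with $G\sim\text{Gamma}(\alpha,1)$,
\begin{equation}\label{eq:psi}
\psi(u)=\begin{cases}
\med\big(uG/\alpha+Z/\sqrt\alpha\big)&\text{for }\BMM\text{ and }m,\\[1mm]
u-cu^3/(1+u^2)&\text{for }\aBMM.
\end{cases}
\end{equation}
Let $\phi(u)=u-\psi(u)$ be the amount removed, and $w(u)=u^2-\psi(u)^2$ the saving in squared error.

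\begin{lemma}\label{lem:psi}
The function $\psi$ is odd and continuous, $\psi(u)/u$ has a finite limit at infinity, and
\[
\phi(u)=cu^3+O(|u|^5),\qquad w(u)=2cu^4+O(u^6)\qquad(u\to0).
\]
In particular, $|\phi(u)|\le C|u|\min(u^2,1)$ and $|w(u)|\le Cu^2\min(u^2,1)$. Moreover, $w(u)\ge u^2\min(u^2,1)/C$ for all $u$, provided in the case of $\aBMM$ that $\alpha>1/6$.
\end{lemma}

\begin{proof}
For $\aBMM$ everything follows from the formula, since $\alpha>1/6$ means $|1-c|<1$. Consider the first line of \eqref{eq:psi}. Oddness is clear. Unique medians are continuous under weak convergence, so $\psi$ is continuous and $\psi(u)/u\to\med(G)/\alpha$, which lies in $(0,1)$ by \eqref{eq:CR}.

Apply the second bound of Proposition \ref{prop:CF} with all shapes $\alpha$, one coefficient $u$, and $k$ coefficients equal to each of $\pm(2k)^{-1/2}$. As $k\to\infty$, the sum converges in law to $uG+\sqrt\alpha Z$, so $D\to\alpha\phi(u)$. Hence $|\phi(u)-cu^3/(1+u^2)|\le C|u|^5$, which gives both expansions.

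For the lower bound on $w$, it now suffices to show $0<\psi(u)<u$ for $u>0$. The first inequality holds because $G>0$. For the second, the inversion formula \eqref{eq:imhof} gives
\[
P\Big[\frac{uG}\alpha+\frac Z{\sqrt\alpha}\le u\Big]=\frac12+\frac1\pi\int_0^\infty\rho(v)\sin\vartheta(v)\frac{dv}v,
\]
now with $\rho(v)=(1+u^2v^2/\alpha^2)^{-\alpha/2}e^{-v^2/(2\alpha)}$ and $\vartheta(v)=uv-\alpha\arctan(uv/\alpha)$. Since $\vartheta$ is increasing and convex, substituting $y=\vartheta(v)$ turns the integrand into $\sin y$ times a positive, strictly decreasing function. The integral is therefore positive.
\end{proof}

\subsubsection{Asymptotic bias and mean squared error}

Let $X=(\hat\theta_1-\theta)/\sigma$, $\kappa=\E[X^4]\in[1,\infty]$, and $\gamma=\E[X^3]$ when it exists. Remainders are measured by the truncated moments
\[
M_n=\E\big[|X|\min(X^2,n)\big],\qquad K_n=\E\big[X^2\min(X^2,n)\big].
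\]
They increase to $\E|X|^3$ and $\kappa$. By dominated convergence, $M_n=o(\sqrt n)$ and $K_n=o(n)$. By Cauchy--Schwarz, $M_n\le t+(K_n\E[X^2;|X|>t])^{1/2}$ for every $t\ge0$. Thus
\begin{equation}\label{eq:MK}
M_n^2\le K_n,\qquad\text{and}\qquad M_n^2=o(K_n)\ \text{ if }\kappa=\infty.
\end{equation}

\begin{theorem}\label{thm:main}
Let $\hat\theta_1,\hat\theta_2,\ldots$ be iid with mean $\theta$ and variance $0<\sigma^2<\infty$, and fix $\alpha>0$. Let $T$ be $\BMM$ with any $J=J_n\to\infty$, or $m$, or $\aBMM$. In the last two cases read $1/J$ as zero. Then, as $n\to\infty$,
\begin{align}
\E[T]-\theta&=\sigma\sqrt n\,\E\Big[\psi\Big(\frac X{\sqrt n}\Big)\Big]+o\Big(\frac{M_n}n+\frac1{J\sqrt n}\Big),\label{eq:bias}\\
\MSE(T)&=\frac{\sigma^2}n-\frac{\sigma^2}{n^2}\,\Gamma_n+\frac{\pi\sigma^2}{2\alpha nJ}+o\Big(\frac{K_n}{n^2}+\frac1{nJ}\Big),\label{eq:mse}
\end{align}
where
\[
\Gamma_n=\begin{cases}
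\dfrac2{3\alpha}(\kappa-3-\gamma^2)-\dfrac{\gamma^2}{9\alpha^2}&\text{if }\kappa<\infty,\\[3mm]
n^2\,\E\big[w(X/\sqrt n)\big]&\text{if }\kappa=\infty.
\end{cases}
\]
\end{theorem}

\begin{proof}
By equivariance, assume $\theta=0$ and $\sigma=1$, and write $X_i=\hat\theta_i$. Put
\[
S_n=\sum_{i=1}^nX_i,\qquad\Delta=n(\SM-T),\qquad W=n^2(\SM^2-T^2)=2S_n\Delta-\Delta^2 .
\]
The task is to evaluate $\E[\Delta]$ and $\E[W]$. For all three estimators and all large $n$,
\begin{equation}\label{eq:crude}
\E[\Delta^4\mid\data]\le CV^2\le C\Big(\sum_iX_i^2\Big)^2 .
\end{equation}
This follows from Lemma \ref{lem:MC}(i), from $|m-\SM|\le\tau$, and from $|R|\le\sqrt V$, respectively.

For $0<\eps<1$, let $N$ count the indices with $|X_i|>\eps\sqrt n$. Put $q=P[|X|>\eps\sqrt n]$ and $e_k=\E[|X|^k;|X|>\eps\sqrt n]$. Then
\begin{equation}\label{eq:tails}
\sqrt n\,q\le\frac{e_1}\eps,\qquad nq\le\frac{e_2}{\eps^2},\qquad ne_1\le\min\Big(\frac{M_n}{\eps^2},\frac{K_n}{\eps^3\sqrt n}\Big),\qquad ne_2\le\frac{K_n}{\eps^2}.
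\end{equation}

\medskip\noindent\emph{Step 1: samples with a large observation.} Fix $\eps$, so that $nq\to0$. This step shows
\begin{equation}\label{eq:large}
\begin{aligned}
\E[\Delta;N\ge1]&=n^{3/2}\,\E[\phi(X/\sqrt n);|X|>\eps\sqrt n]+o(M_n),\\
\E[W;N\ge1]&=n^2\,\E[w(X/\sqrt n);|X|>\eps\sqrt n]+o(K_n).
\end{aligned}
\end{equation}
A union bound over pairs of indices, with \eqref{eq:crude} and \eqref{eq:tails}, gives
\begin{align*}
\E[|\Delta|;N\ge2]&\le Cn^2(qe_1+\sqrt n\,q^2)=o(M_n),\\
\E[|W|;N\ge2]&\le Cn^2(qe_2+nq^2)=o(K_n).
\end{align*}
For $N=1$, let $\E_u$ denote expectation with $X_1$ set equal to $u\sqrt n$. The key claim is
\begin{equation}\label{eq:one}
\sup_{|u|\ge\eps}\ \E_u\Big[\Big(\frac\Delta{u\sqrt n}-\frac{\phi(u)}u\Big)^2\Big]\longrightarrow0 .
\end{equation}
It suffices to check this along subsequences with $u_n\to u\in[-\infty,\infty]$, $|u_n|\ge\eps$. For infinite $u$, read $\phi(u)/u$ as its limit. Put $\lambda_i=z_i/(u_n\sqrt n)$. By the strong law, for almost every sequence $X_2,X_3,\ldots$,
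\[
\lambda_1\to1,\qquad\max_{i\ge2}|\lambda_i|\to0,\qquad\sum_{i\ge2}\lambda_i^2\to u^{-2}.
\]
For $\aBMM$ it follows that
\[
\frac{\Delta}{u_n\sqrt n}=\frac n{3(a+2)}\frac{\sum_i\lambda_i^3}{\sum_i\lambda_i^2}\longrightarrow\frac c{1+u^{-2}}=\frac{\phi(u)}u .
\]
For the other two estimators, $\sum_i\lambda_i=0$ and Lindeberg's theorem give, conditionally on the data,
\[
\frac{\sqrt n(Y-\SM)}{u_n}=\frac n{\sum_iG_i}\sum_i\lambda_i(G_i-\alpha)\Longrightarrow\frac G\alpha-1+\frac Z{u\sqrt\alpha}.
\]
The limit has the unique median $-\phi(u)/u$. The conditional median converges to this value. So does, in probability, the sample median of $J\to\infty$ independent draws. In all cases, then, $\Delta/(u_n\sqrt n)\to\phi(u)/u$ in probability.

To obtain convergence in $L_2$, let $\Xi=\Delta^2/(nu_n^2)$ and $\Lambda=1+\eps^{-2}n^{-1}\sum_{i\ge2}X_i^2$. By \eqref{eq:crude}, $\E[\Xi^2\mid\data]\le C\Lambda^2$. So for all $t,y>0$,
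\[
\E_{u_n}[\Xi;\Xi>y]\le C\,\E[\Lambda;\Lambda>t]+Ct^2/y .
\]
The variables $\Lambda$ are uniformly integrable, hence so are the $\Xi$. This proves \eqref{eq:one}.

Under $\E_u$, $S_n=\sqrt n(u+U)$ with $U=n^{-1/2}\sum_{i\ge2}X_i$, $\E U=0$ and $\E U^2\le1$. The event $E=\{\max_{i\ge2}|X_i|\le\eps\sqrt n\}$ has probability tending to one, so $\E[U;E]\to0$. Since $2u\phi(u)-\phi(u)^2=w(u)$, \eqref{eq:one} and Cauchy--Schwarz give, uniformly in $|u|\ge\eps$,
\[
\E_u[\Delta;E]=\sqrt n\big(\phi(u)+o(1)|u|\big),\qquad\E_u[W;E]=n\big(w(u)+o(1)u^2\big).
\]
Integrate over $|X_1|>\eps\sqrt n$ and multiply by the $n$ choices of index. The errors are $o(ne_1)$ and $o(ne_2)$, so \eqref{eq:large} follows from \eqref{eq:tails}.

By a diagonal argument, there is a sequence $\eps=\eps_n\to0$ for which \eqref{eq:large} still holds and
\begin{equation}\label{eq:eps}
nq\to0,\qquad\eps\sqrt n\to\infty,\qquad M_n/(\eps^3\sqrt n)\to0 .
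\end{equation}
This sequence is used from now on.

\medskip\noindent\emph{Step 2: the remaining samples, for $T=m$ and $T=\aBMM$.} Let $\E_0$ and $\|\cdot\|_k$ denote expectation and $L_k$ norm conditional on $N=0$, an event of probability tending to one. Conditionally, the $X_i$ are iid with a mean $\mu$ satisfying $|\mu|\le2e_1\to0$. Put $\xi_i=X_i-\mu$ and $v_k=\E_0[\xi_1^k]$. With $g_k=\E[X^k;|X|\le\eps\sqrt n]$,
\[
v_2\to1,\qquad v_3=g_3+o(M_n),\qquad v_4=g_4+o(K_n),\qquad\E_0|\xi_1|^3\le CM_n .
\]
Higher moments are reduced to lower ones by $|\xi_i|\le2\eps\sqrt n$. In particular,
\[
v_4\le C\min(K_n,\ \eps\sqrt nM_n,\ \eps^2n).
\]
Set $r=v_3/v_2$, so that $|r|\le2\eps\sqrt n$, and define the centered sums
\[
A=\sum_i\xi_i,\qquad B=\sum_i(\xi_i^3-r\xi_i^2).
\]
Since $z_i=\xi_i-A/n$, expanding the cubes gives, when $V>0$,
\[
R=r-\frac{3A}n+\frac BV+\frac{rA^2/n-A^3/n^2}V .
\]
Accordingly, define $\delta$ by
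\begin{equation}\label{eq:linear}
\Delta=c\Big(r-\frac{3A}n+\frac B{nv_2}\Big)+\delta .
\end{equation}
The aim is to show
\begin{equation}\label{eq:delta}
\E_0|\delta|=o(M_n),\qquad\E_0|A\delta|=o(K_n),\qquad\E_0[\delta^2]=o(K_n).
\end{equation}

The event $V<n/2$ has exponentially small probability. Indeed, $V/(n-1)$ is the U-statistic with kernel $(x-y)^2/2$. Truncate the kernel at a fixed level at which its mean exceeds $3/4$, and apply Hoeffding's inequality for bounded U-statistics \cite{H63}. On $N=0$, both $A$ and $\delta$ are bounded by a power of $n$, so this event can be ignored.

By Proposition \ref{prop:finite}(ii) and $|R|\le sb_5$, both estimators satisfy $|\Delta-cR|\le C\sum_i|z_i|^5/V^2$. Also $\sum_i|z_i|^5\le32\sum_i|\xi_i|^5$. On $V\ge n/2$, therefore, $|\delta|\le C(\delta_1+\delta_2+\delta_3)$, where
\[
\delta_1=\frac{|B|}n\min\Big(1,\frac{|V-nv_2|}n\Big),\qquad\delta_2=\frac{|r|A^2}{n^2}+\frac{|A|^3}{n^3},\qquad\delta_3=\frac1{n^2}\sum_i|\xi_i|^5 .
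\]
Rosenthal's inequality gives $\|A\|_6\le C\sqrt n$, and independence gives $\|B\|_2\le C\eps n\sqrt{v_4}$. With $\eta_i=\xi_i^2-v_2$, one has $V-nv_2=\sum_i\eta_i-A^2/n$ and
\[
\E_0\Big[A^2\Big(\sum_i\eta_i\Big)^2\Big]=n\E_0[\xi_1^2\eta_1^2]+n(n-1)\big(v_2\E_0[\eta_1^2]+2v_3^2\big)\le Cn^2v_4 .
\]
Hence $\|V-nv_2\|_2\le C\sqrt{nv_4}$ and $\|A(V-nv_2)\|_2\le Cn\sqrt{v_4}$. By Cauchy--Schwarz,
\[
\E_0[\delta_1]\le C\eps v_4/\sqrt n\le C\eps^2M_n,\qquad\E_0|A\delta_1|\le C\eps v_4,\qquad\E_0[\delta_1^2]\le C\eps^2v_4 .
\]
Next, $\|\delta_2\|_2=o(n^{-1/2})$, so its three contributions are $o(1)$. Finally, using $\E_0[|A|\mid\xi_1]\le C\sqrt n$,
\begin{gather*}
\E_0[\delta_3]=n^{-1}\E_0|\xi_1|^5\le C\eps^2M_n,\qquad\E_0|A\delta_3|\le Cn^{-1/2}\E_0|\xi_1|^5\le C\eps v_4,\\
\E_0[\delta_3^2]\le n^{-3}v_{10}+n^{-2}(\E_0|\xi_1|^5)^2\le C\eps^4v_4 .
\end{gather*}
Since $\eps\to0$, this proves \eqref{eq:delta}.

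Now $\E_0[A^2]=nv_2$, $\E_0[AB]=n(v_4-rv_3)$ and $r^2=O(K_n)$. So \eqref{eq:MK}, \eqref{eq:linear} and \eqref{eq:delta} give
\[
\E_0[\Delta]=cg_3+o(M_n),\quad\E_0[A\Delta]=c(g_4-3-g_3^2)+o(K_n),\quad\E_0[\Delta^2]=c^2g_3^2+o(K_n).
\]
Moreover $S_n=A+n\mu$, and $n\mu\,\E_0[\Delta]=O(K_nM_n/(\eps^3\sqrt n))=o(K_n)$ by \eqref{eq:tails} and \eqref{eq:eps}. Thus
\begin{equation}\label{eq:small}
\begin{aligned}
\E[\Delta;N=0]&=cg_3+o(M_n),\\
\E[W;N=0]&=2cg_4-6c-(2c+c^2)g_3^2+o(K_n).
\end{aligned}
\end{equation}

\medskip\noindent\emph{Step 3: conclusion for $m$ and $\aBMM$.} By the expansions in Lemma \ref{lem:psi},
\begin{align*}
cg_3&=n^{3/2}\,\E[\phi(X/\sqrt n);|X|\le\eps\sqrt n]+O(\eps^2M_n),\\
2cg_4&=n^2\,\E[w(X/\sqrt n);|X|\le\eps\sqrt n]+O(\eps^2K_n).
\end{align*}
Adding \eqref{eq:large} and \eqref{eq:small} therefore yields
\begin{align*}
\E[\Delta]&=n^{3/2}\,\E[\phi(X/\sqrt n)]+o(M_n),\\
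\E[W]&=n^2\,\E[w(X/\sqrt n)]-6c-(2c+c^2)g_3^2+o(K_n).
\end{align*}
The first line is \eqref{eq:bias}, because $\E[T]=-\E[\Delta]/n$ and $\E[X]=0$. If $\kappa<\infty$, then $g_3\to\gamma$, and $n^2\E[w(X/\sqrt n)]\to2c\kappa$ by dominated convergence. If $\kappa=\infty$, then $1+g_3^2=o(K_n)$ by \eqref{eq:MK}. In both cases $\E[W]=\Gamma_n+o(K_n)$, which is \eqref{eq:mse}.

\medskip\noindent\emph{Step 4: conclusion for $\BMM$.} Step 1 covers $\BMM$, with the same $\psi$ as for $m$. It remains to compare the two estimators on $N=0$. The part where $V<n/2$ is again exponentially small. On $E'=\{N=0,\ V\ge n/2\}$ one has $\max_i|z_i|/\sqrt V\le3\eps\to0$. Lemma \ref{lem:MC}(ii) holds along every sequence of such samples, and hence uniformly on $E'$.

Since $V/n\to1$ in $L_1$ and $P[E']\to1$, $\E[\tau^2;E']\sim1/(n\alpha)$. Also $\E[|m|\tau]=O(1/n)$, because $|m|\le|\SM|+\tau$. Expanding $\BMM^2-m^2=2m(\BMM-m)+(\BMM-m)^2$ gives
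\[
\E[\BMM-m;E']=o\Big(\frac1{J\sqrt n}\Big),\qquad\E[\BMM^2-m^2;E']=\frac{\pi+o(1)}{2\alpha nJ}.
\]
These are the terms involving $J$ in \eqref{eq:bias} and \eqref{eq:mse}.
\end{proof}

\begin{corollary}\label{cor:compare}
In the setting of Theorem \ref{thm:main}, suppose $n/J\to\nu\in[0,\infty)$, with $\nu=0$ for $m$ and $\aBMM$.
\begin{enumerate}[label=(\roman*)]
\item $\V[T]\sim\sigma^2/n$, and the squared bias is $o(\V[T])$. If $\E|X|^3<\infty$, then
\[
\E[T]-\theta=-\frac{\sigma\gamma}{3n\alpha}+o\Big(\frac1n\Big).
\]
\item Let $\kappa=\infty$, and let $\alpha>1/6$ if $T=\aBMM$. Then $\MSE(T)<\MSE(\SM)$ for all large $n$, and the difference has exact order $K_n/n^2$.
\item Let $\kappa<\infty$. Then $\MSE(T)<\MSE(\SM)$ for all large $n$ if
\begin{equation}\label{eq:threshold}
\kappa>3+\Big(1+\frac1{6\alpha}\Big)\gamma^2+\frac{3\pi}4\nu .
\end{equation}
If the opposite strict inequality holds, then $\MSE(T)>\MSE(\SM)$ for all large $n$.
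\end{enumerate}
\end{corollary}

\begin{proof}
By Lemma \ref{lem:psi}, the bias is $O(M_n/n)=o(n^{-1/2})$, and $\Gamma_n=O(K_n)=o(n)$. If $\E|X|^3<\infty$, dominated convergence gives $n^{3/2}\E[\phi(X/\sqrt n)]\to c\gamma$. This proves (i). In (ii), Lemma \ref{lem:psi} gives $K_n/C\le\Gamma_n\le CK_n$, and $K_n\to\infty$ while $n/J$ stays bounded. In (iii), $n^2(\MSE(\SM)-\MSE(T))/\sigma^2$ converges to $2/(3\alpha)$ times the difference of the two sides of \eqref{eq:threshold}.
\end{proof}

\subsection{Choosing $\alpha$ and $J$}

\textbf{Number of draws.} When $\kappa<\infty$, the default $J=n$ has a Monte Carlo cost of the same order as the gain. Taking $J/n\to\infty$, or using $\aBMM$, removes this cost. When $\kappa=\infty$, fewer draws suffice: by \eqref{eq:mse}, the full gain is retained exactly when $JK_n/n\to\infty$.

\medskip\noindent
\textbf{Concentration parameter.} Let $\kappa<\infty$ and $\gamma\ne0$, and put $\Theta=\kappa-3-\gamma^2-3\pi\nu/4$. The limiting gain, in units of $\sigma^2/n^2$, is $2c\Theta-c^2\gamma^2$. If $\Theta\le0$, every fixed $\alpha$ eventually loses to the sample mean. If $\Theta>0$, the best choice is $\alpha=\gamma^2/(3\Theta)$, with gain $\Theta^2/\gamma^2$. For Gamma data of any shape and $\nu=0$, this is $\alpha=2/3$.

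\section{Examples}\label{sec:examples}

\begin{example}[Finite kurtosis]
The table gives the limit of $n^2(\MSE(\SM)-\MSE(T))/\sigma^2$ for $\alpha=1$, computed from Theorem \ref{thm:main}. Positive entries favor $T$.
\begin{center}
\begin{tabular}{l|c|c|c|c}
 & $\gamma^2$ & $\kappa$ & $m$ or $\aBMM$ & $\BMM$ with $J=n$\\ \hline
Uniform & 0 & 1.8 & $-0.80$ & $-2.37$\\
Normal & 0 & 3 & $0$ & $-1.57$\\
Exponential & 4 & 9 & $0.89$ & $-0.68$\\
Laplace & 0 & 6 & $2$ & $0.43$\\
Lognormal, shape 1 & 38.3 & 113.9 & $44.2$ & $42.6$
\end{tabular}
\end{center}
The eventual improvement over the sample mean suggested in \cite[Section 4.2.3]{O19} thus fails for some light-tailed laws. For Exponential data, the Monte Carlo error alone reverses the comparison.
\end{example}

\begin{example}[Power tails]
Suppose $P[|X|>x]\sim Lx^{-p}$ with $L>0$ and $2<p<4$, as for Pareto and Student laws. On sets bounded away from zero, $n^{p/2}$ times the law of $|X|/\sqrt n$ converges to $Lpu^{-p-1}du$. The bound on $|w|$ in Lemma \ref{lem:psi} controls both ends, so
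\[
n^{p/2-2}\,\Gamma_n\longrightarrow Lp\int_0^\infty w(u)u^{-p-1}\,du .
\]
Under the conditions of Corollary \ref{cor:compare}(ii), the relative saving in mean squared error has order $n^{1-p/2}$. For $\aBMM$ with $\alpha<1/6$, $w(u)/u^2$ has a negative limit at infinity, so the integral is negative for $p$ near $2$. The constant $1/6$ in the corollary therefore cannot be lowered.
\end{example}

\begin{example}[Rare events]\label{ex:rare}
Theorem \ref{thm:main} concerns a fixed distribution, and cannot be made uniform over all of them. Let $\hat\theta_i$ be Bernoulli$(\lambda/n)$. On non-constant samples $R=1-2\SM$, so $n\aBMM$ converges in law, and in second moment, to $\Pi-c\,\mathbb I_{[\Pi\ge1]}$ with $\Pi\sim\text{Poisson}(\lambda)$. Hence
\[
\frac{\MSE(\aBMM)}{\MSE(\SM)}\longrightarrow1-2ce^{-\lambda}+c^2\,\frac{1-e^{-\lambda}}\lambda .
\]
This exceeds one for large $\lambda$, and is about $1.018$ for $\alpha=1$ and $\lambda=5$. So $\aBMM$ is not minimax for the risk $\MSE/\sigma^2$, even asymptotically. This answers, for that risk, the minimaxity question raised in \cite{O19}.
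\end{example}

\section{Conclusion}\label{sec:conclusion}

Finite variance is enough for the squared bias of the Bayesian median of means to be negligible, and for its risk to be computed to second order. With the default parameters, the estimator eventually improves on the sample mean whenever the fourth moment is infinite. When the fourth moment is finite, the threshold \eqref{eq:threshold} decides.

Three questions are left open. The case of equality in \eqref{eq:threshold} requires a further term of the expansion. The exact worst-case ratio of the two mean squared errors is not determined here; Example \ref{ex:rare} only bounds it from below for $\aBMM$. Finally, the best $\alpha$ depends on unknown moments, and the effect of estimating them remains to be studied.

\end{document}
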